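# Optimal tests for varying-coefficient models with unbalanced repeated measurements and unknown correlation

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how small a departure from constancy can be detected in the coefficient curves of a varying-coefficient model when subject $i$ is measured $n_i$ times, the $n_i$ being arbitrary. Observation times are independent with a density bounded above and below, covariates are bounded and nondegenerate, and errors have four moments and an unknown law common to all subjects. If the tested curves have Hölder smoothness $\alpha\geqslant 3/4$ and the other curves have smoothness above $1/2$, the squared minimax separation in $L_2$ is of order

$$\max_{D\geqslant1}\ \min\Big\{D^{-2\alpha},\ D^{1/2}\Big/\sum_i\min(n_i,D)\Big\}.$$

It is attained by combining subjects through matrix weights computed from an estimated covariance. Quadratic tests with prespecified weights or working correlations can lose a power of the number of subjects, even with exact critical values. The threshold $3/4$ is sharp. For $1/2<\alpha<3/4$ the rate remains attainable if the law of the times, covariates and errors is known, but for some $n_i$ no test attains it when the error covariance is unknown, even if the errors are Gaussian.

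*Some key words:* Goodness-of-fit test; Intrasubject correlation; Longitudinal data; Minimax separation; Unbalanced design; Varying-coefficient model; Working correlation.

## 1. Introduction

Follow-up in a cohort is seldom even. Some participants are seen once or twice and others many times, and the analyst must decide how much each should count without knowing how a participant's measurements are correlated. We study this decision when the aim is to find out whether covariate effects change over time.

Subject $i$ supplies a response $Y_{ij}$ and covariates $X_{ij}\in R^{k+1}$ at times $t_{ij}\in[0,1]$, and

$$Y_{ij}=X_{ij}^{\rm T}\beta(t_{ij})+\varepsilon_{ij}\quad(i=1,\ldots,n;\ j=1,\ldots,n_i),\tag{1·1}$$

where $\beta=(\beta_0,\ldots,\beta_k)^{\rm T}$ and the $n_i\geqslant1$ are nonrandom. Fix a nonempty set $\mathcal L\subseteq\{0,\ldots,k\}$. For $l\in\mathcal L$, let $\mathcal N_l$ be either the space of constant functions or $\{0\}$. The null hypothesis is $d(\beta)=0$, where

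$$d(\beta)^2=\sum_{l\in\mathcal L}\ \inf_{g\in\mathcal N_l}\|\beta_l-g\|_{L_2}^2 .$$

The curves outside $\mathcal L$ are nuisance parameters.

Huang et al. (2002) tested such hypotheses by comparing the residual sums of squares of two basis fits, with a weight $w_i$ for each subject. They showed that their statistic separates the null from fixed alternatives. They did not determine which departures are detectable, and their Remark 2 leaves open whether good weights must depend on the correlation.

Subsequent work on weights has mostly concerned estimation. With bounded $n_i$, using the correlation improves constants (Lin & Carroll, 2000; Wang, 2003). Cai & Yuan (2011) found the transition from sparse to dense sampling, Zhang & Wang (2016, 2018) compared and optimised scalar weights, and Gupta & Sriperumbudur (2026) pointed out a gap between bounds based on the arithmetic and harmonic means of the $n_i$.

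For testing with independent observations, the optimal rates are classical (Fan et al., 2001; Ingster & Suslina, 2003). For repeated measurements, Staicu et al. (2014) prewhitened with an estimated covariance, and Patilea & Saidi (2026) developed a series test for sparse designs. The closest result is that of Mostafaiy & Dawood (2026). For a specified mean curve and integer Sobolev smoothness $\alpha$, they obtained the separation rate

$$\max\{n^{-1/2},(nm_H)^{-2\alpha/(4\alpha+1)}\},\tag{1·2}$$

where $m_H$ is the harmonic mean of the $n_i$.

We show that neither mean of the $n_i$ determines the answer. Define

$$J(D)=\sum_{i=1}^n\min(n_i,D),\qquad \rho_n^2=\max_{D=1,2,\ldots}\min\Big\{D^{-2\alpha},\frac{D^{1/2}}{J(D)}\Big\}.\tag{1·3}$$

Under the sampling and moment conditions of Huang et al. (2002, Theorem 3), $\rho_n$ is the minimax separation rate for every $n_1,\ldots,n_n$, provided that the tested curves have smoothness $\alpha\geqslant3/4$ and the nuisance curves have smoothness above $1/2$. There are no logarithmic losses, and no smoothness is required of the design or the error process.

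The correlation turns out to matter at the level of rates. In one example half of the subjects have at most three measurements, yet departures of order $n^{-1/2}$ are detectable. In that example no quadratic test with prespecified weights or working correlation improves on $(n\log n)^{-4\alpha/(8\alpha+1)}$. For $\alpha\geqslant3/4$, every design carries enough information about the covariance to attain $\rho_n$. For $1/2<\alpha<3/4$, some designs do not.

Section 2 constructs the test, § 3 states its optimality and the two impossibility results, and § 4 gives examples. All proofs are in the Appendix.

## 2. Testing method

### 2·1. *Stratifying by the number of measurements*

Let $\alpha_0\in(1/2,3/4]$ be a lower bound for the smoothness of all the curves. Fix $\delta>0$ with $2\alpha_0(1-\delta)>1$, and an integer $r\geqslant\alpha$. The procedure uses a positive integer $K$ and a number $S$ such that

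$$K\leqslant S^{1-\delta},\qquad J(D)\geqslant SD^{1/2}\quad(D=1,\ldots,K).\tag{2·1}$$

It aims at departures of size $S^{-1/2}$ that are visible at resolution $1/K$.

For subject $i$, keep $m$ randomly chosen measurements, where $m$ is the largest power of two not exceeding $\min(n_i,K)$. This creates at most $\Lambda=1+\log_2K$ strata, indexed by $m$. Let $\bar a_m$ be the number of subjects in stratum $m$, and drop the stratum if $\bar a_mm^{1/2}<S/(4\Lambda)$. From each remaining stratum, assign $a_m=\lfloor\bar a_m/4\rfloor$ subjects to each of four folds. Sums over $m$ will run over the remaining strata. Put

$$N_1=\sum_ma_mm,\qquad N_2=\sum_ma_mm(m-1).$$

### 2·2. *Basis estimators within strata*

Take an orthonormal basis of the piecewise polynomials of degree at most $r$ on $K$ equal intervals. For $g=(g_0,\ldots,g_k)^{\rm T}$, let $Pg$ be the vector of basis coefficients of the $g_l$ with $l\in\mathcal L$, and put $\theta=P\beta$. Let $\Pi$ be the orthogonal projection on to the orthogonal complement of $\{Pg:d(g)=0\}$. Under the null, $\Pi\theta=0$.

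Divide $[0,1]$ also into $H=\lceil S^{1-\delta}\rceil$ equal bins $\mathcal T_h$, and let $h(ij)$ index the bin containing $t_{ij}$. Define matrices $P_h$ by $P_hx=HP(x1_{\mathcal T_h})$ for $x\in R^{k+1}$. Summing over one fold of stratum $m$, compute

$$\hat G_{mh}=\frac H{a_mm}\sum_{i,j}X_{ij}X_{ij}^{\rm T}1(t_{ij}\in\mathcal T_h),\qquad
\tilde\theta_m=\frac1{a_mm}\sum_{i,j}P_{h(ij)}\hat G_{m,h(ij)}^{-1}X_{ij}Y_{ij},\tag{2·2}$$

with generalised inverses if necessary. Thus $\tilde\theta_m=P\tilde\beta_m$, where $\tilde\beta_m$ is the least squares fit of (1·1) by step functions. Smoothing such raw fits follows Fan & Zhang (2000).

### 2·3. *Matrix weights and the test statistic*

Let $m_*$ maximise $a_mm$, and let $\tilde G_h$ be $\hat G_{m_*h}$ computed from the first fold. Put $\psi_{ij}=P_{h(ij)}\tilde G_{h(ij)}^{-1}X_{ij}Y_{ij}$. From the second fold form

$$\tilde\Sigma=N_2^{-1}\sum_i\sum_{j\neq j'}\psi_{ij}\psi_{ij'}^{\rm T},$$

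with $\tilde\Sigma=0$ if $N_2=0$. Diagonal products are omitted, as in Yao et al. (2005). Let $\hat\Sigma$ be the matrix closest to $\tilde\Sigma$, in Frobenius norm, among nonnegative definite matrices of trace at most $C_0$. The constant $C_0\geqslant1$ is given by Lemma A2.

For $\lambda\geqslant0$ define

$$v(\lambda)=\Big(\sum_m\frac{a_m}{\lambda+1/m}\Big)^{-1},\qquad w_m(\lambda)=\frac{a_mv(\lambda)}{\lambda+1/m}.$$

Let $W_m=w_m(\hat\Sigma)$, the function being applied to the eigenvalues. The $W_m$ are nonnegative definite and sum to the identity. Compute $\sum_mW_m\tilde\theta_m$ from the third fold and from the fourth, and call the results $\hat\theta_3$ and $\hat\theta_4$. For a constant $C_1$, reject the null when

$$T=\hat\theta_3^{\rm T}\Pi\hat\theta_4>C_1/S.\tag{2·3}$$

*Remark 1.* In directions along which subjects differ greatly, the $W_m$ weight subjects about equally. In directions along which they hardly differ, the $W_m$ weight observations about equally. Weights of this form are familiar in random-coefficient regression (Swamy, 1970). Cross products of independent estimates are used by Chen & Qin (2010), and the role of the Frobenius norm in detection is explained by Laurent et al. (2012) and Blanchard & Fermanian (2021). The difficulty here is that the relevant directions are unknown, their number grows, and few subjects may be informative about them.

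## 3. Statistical properties

### 3·1. *The minimax separation rate*

Fix $k$ and a constant $M\geqslant k+3$. Write $|\cdot|$ for the Euclidean norm and $\mathcal X$ for the collection of all times and covariates.

*Assumption 1.* The pair $(X_{ij},\varepsilon_{ij})$ is a function of $(Z_i,t_{ij},Z_{ij})$, the same function for all $i$ and $j$. The variables $Z_i$, $t_{ij}$ and $Z_{ij}$ are mutually independent, and identically distributed within each of the three families. The density of $t_{ij}$ lies between $1/M$ and $M$.

*Assumption 2.* We have $|X_{ij}|\leqslant M$, and the eigenvalues of $E(X_{ij}X_{ij}^{\rm T}\mid t_{ij})$ are at least $1/M$.

*Assumption 3.* Whatever the numbers of measurements, $E(\varepsilon_{ij}\mid\mathcal X)=0$ and $E(\varepsilon_{ij}^4\mid\mathcal X)\leqslant M$.

*Assumption 4.* For some $\alpha\geqslant\alpha_0$, $\beta_l\in\mathcal H(\alpha)$ if $l\in\mathcal L$, and $\beta_l\in\mathcal H(\alpha_0)$ otherwise. Here $\mathcal H(\alpha)$ consists of the functions whose derivatives of orders $0,\ldots,q=\lceil\alpha\rceil-1$ are bounded by $M$, the last being Hölder continuous with exponent $\alpha-q$ and constant $M$.

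Taking $Z_i$ to be a pair of independent covariate and error processes gives the setting of Huang et al. (2002). The $Z_{ij}$ allow for measurement error.

Let $R_n(\rho)$ be the infimum, over all tests, of

$$\sup_{d(\beta)=0}{\rm pr}(\text{reject})+\sup_{d(\beta)\geqslant\rho}{\rm pr}(\text{accept}),\tag{3·1}$$

where the suprema range over all models satisfying Assumptions 1–4. Our lower bounds use only *Gaussian reference models*. In these the times are uniform, the covariates are an intercept and $k$ independent time-invariant random signs, and the errors come from an independent centred Gaussian process, possibly with Gaussian measurement error, of total variance at most one. Constants below never depend on $n$ or the $n_i$.

**Theorem 1.** *Under Assumptions* 1–4, *for each $\eta\in(0,1)$ there are positive constants $c$, $C$, $C_1$ and $n_0$ such that the following hold for $n\geqslant n_0$ and all $n_1,\ldots,n_n$.*

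(a) *We have $R_n(c\rho_n)\geqslant1-\eta$. This holds already for Gaussian reference models with one suitably chosen, known covariance.*

(b) *Let $S=\rho_n^{-2}$ and let $K$ be the largest integer with $K^{2\alpha}<S$. If $\alpha\geqslant3/4$, the test* (2·3) *makes* (3·1) *at most $\eta$ for $\rho=C\rho_n$.*

(c) *If the joint law of the times, covariates and errors is known, the conclusion of* (b) *holds for that law for every $\alpha>1/2$, with $\hat\Sigma$ replaced by the matrix $\Sigma_0$ of Lemma* A2.

The smoothness of the tested curves need not be known.

**Theorem 2.** *Under Assumptions* 1–4 *there is a test, not depending on $\alpha\in[3/4,r]$, for which* (3·1) *tends to zero when $\rho=C(\log\log n)^{1/2}\rho_n$. The convergence is uniform in $\alpha$ and the $n_i$.*

Some iterated logarithm is in general unavoidable in adaptive testing (Spokoiny, 1996). We do not claim that its power in Theorem 2 is the best possible.

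*Remark 2.* The constants $C_0$ and $C_1$ depend on $M$. The covariance bound (A·6) is linear in $C_0$. Hence, if $M$ is unknown, one may take $C_0=\omega_n$ and $C_1=\omega_n^2$ for any $\omega_n\to\infty$, at the cost of a factor $\omega_n$ in the separation.

### 3·2. *Tests with prespecified weights*

Let $Y$ be the vector of all responses. Call a test *quadratic* if it rejects when $Y^{\rm T}AY$ falls outside an interval, where the symmetric matrix $A$ lies in a linear space of dimension at most two determined by $\mathcal X$. The interval, and the choice of $A$ within that space, may depend on $\mathcal X$ and on the true error law.

The rule $({\rm RSS}_0-{\rm RSS}_1)/{\rm RSS}_1>x$, based on the residual sums of squares under the null and the alternative, is quadratic. This is so for any bases, dimensions, weights and working correlations chosen from the design, even when $x$ is the exact null quantile. Kernel and series statistics that are quadratic in $Y$ are covered too. Define

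$$J_Q(D)=\sum_{i=1}^n\sum_{i'=1}^n\min\Big(1,\frac{n_in_{i'}}D\Big),\qquad
\rho_{Q,n}^2=\max_{D=1,2,\ldots}\min\{D^{-2\alpha},J_Q(D)^{-1/2}\}.$$

**Theorem 3.** *Let $\alpha>1/2$ and $\eta\in(0,1)$. There is a constant $c>0$ with the following property. For all $n_1,\ldots,n_n$ and every quadratic test, there is a Gaussian reference model satisfying Assumption* 4, *with $d(\beta)\geqslant c\rho_{Q,n}$, in which the rejection probability exceeds that for $\beta\equiv0$ and the same error law by at most $\eta$.*

The example in § 4·2 shows that $\rho_{Q,n}/\rho_n$ can grow as a power of $n$.

### 3·3. *Sharpness of the smoothness threshold*

Estimating the covariance adds $K^{3/4}S^{-3/2}$ to the term $S^{-1}$ in our bound for the null fluctuation of $T$. The addition is harmless when $K\leqslant S^{2/3}$, which corresponds to $\alpha\geqslant3/4$. No other method can remove this restriction.

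**Theorem 4.** *For every $\alpha\in(1/2,3/4)$ there are $\kappa_0>0$ and a sequence of designs, with $n\to\infty$ and only two distinct values of $n_i$ in each, such that $R_n(n^{\kappa_0}\rho_n)\to1$. This holds even if* (3·1) *is restricted to Gaussian reference models.*

The law of the times and covariates is fixed in these models. By Theorem 1(c), the loss is therefore due entirely to ignorance of the error covariance.

## 4. Examples and discussion

### 4·1. *Comparable numbers of measurements*

If all the $n_i$ are of order $m$, then $\rho_n$ has the order of (1·2) with $m_H=m$. For $\alpha\geqslant3/4$, that rate is therefore unaffected by time-dependent covariates, nonsmooth designs and nuisance curves satisfying Assumption 4. If instead $n_2=\ldots=n_n=1$, then $\rho_n$ has order $n^{-2\alpha/(4\alpha+1)}$ however large $n_1$ is, so the arithmetic mean of the $n_i$ does not determine the rate.

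### 4·2. *Root-$n$ detection in a mostly sparse cohort*

Let $\alpha\geqslant3/4$ and

$$n_i=\lfloor\min\{(n/i)^2,n^{2/3}\}\rfloor\quad(i=1,\ldots,n).$$

At least half of the subjects have three or fewer measurements. Thus $m_H\leqslant6$, and (1·2) is of order $n^{-2\alpha/(4\alpha+1)}$.

For $D\leqslant n^{2/3}$ we have $J(D)\geqslant D\lfloor nD^{-1/2}\rfloor\geqslant nD^{1/2}/2$. For larger $D$ we have $D^{-2\alpha}\leqslant1/n$. Also, $\min(1,x)\leqslant x^{1/2}$ gives $J_Q(D)\leqslant n^2(1+\log n)^2D^{-1/2}$. It follows that

$$n^{-1/2}\leqslant\rho_n\leqslant(2/n)^{1/2},\qquad \rho_{Q,n}\geqslant c(n\log n)^{-4\alpha/(8\alpha+1)}.$$

For Lipschitz curves, the harmonic mean formula gives $n^{-2/5}$, quadratic tests cannot improve on $n^{-4/9}$ apart from a logarithm, and (2·3) attains $n^{-1/2}$.

The bound for quadratic tests is sharp here up to the logarithm. Keep $m=\lfloor n^{2/(8\alpha+1)}\rfloor$ measurements from each of the first $\lfloor nm^{-1/2}\rfloor$ subjects. There is then one stratum, so (2·3) is quadratic, and Theorem 1(b) gives the rate $n^{-4\alpha/(8\alpha+1)}$.

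### 4·3. *Scope*

These results concern worst-case rates. The least favourable error processes vary on the same time scale as the alternative, and prior knowledge of smooth trajectories could change the answer. Theorem 3 does not cover bases or critical values computed from the responses. We have not studied bootstrap calibration or the finite-sample behaviour of $T$, nor found the minimax rate for general designs when $\alpha<3/4$.

## Appendix

### *Proofs*

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $A\preceq B$ if $B-A$ is nonnegative definite. The constant $C$ may change from line to line.

Lemmas A1–A4 assume (2·1), Assumptions 1–3, that every $\beta_l$ lies in $\mathcal H(\alpha_0)$, and that $S$ is sufficiently large. Note that $\mathcal H(\alpha)\subseteq\mathcal H(\alpha_0)$. The squares of the basis functions sum to at most $(r+1)^2K$, and $P_h$ contains their averages over $\mathcal T_h$. Jensen's inequality therefore gives, for every vector $u$,

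$$\|P_h\|^2\leqslant CK,\qquad H^{-1}\sum_h|P_h^{\rm T}u|^2\leqslant|u|^2.\tag{A·1}$$

The matrix $G_h=E(\hat G_{mh})$ does not depend on $m$, and its eigenvalues lie in $[M^{-2},M^3]$.

**Lemma A1.** *The remaining strata satisfy*

$$a_mm^{1/2}\geqslant\frac S{32\Lambda},\qquad\sum_ma_m\min(m,D)\geqslant\frac{SD^{1/2}}{32}\quad(D=1,\ldots,K).\tag{A·2}$$

*Let $\eta_m^2=C(\log S)\{1/a_m+H/(a_mm)\}$, with $C$ large. Then $\max_m\eta_m\to0$ as $S\to\infty$, and*

$$(\eta_m+\eta_{m_*})^2/a_m\leqslant CS^{-1-\delta}(\log S)^3.\tag{A·3}$$

*In each fold of stratum $m$, $\max_h\|\hat G_{mh}-G_h\|\leqslant\eta_m$ with probability at least $1-1/S$.*

*Proof.* For $D\leqslant K$, rounding to powers of two reduces $J(D)$ by at most one half. Since $\min(m,D)\leqslant(mD)^{1/2}$, the dropped strata contribute at most $SD^{1/2}/4$. Each remaining stratum has $\bar a_m\geqslant S/(4\Lambda K^{1/2})\geqslant4$, so $a_m\geqslant\bar a_m/8$. This proves (A·2).

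Consequently

$$\frac1{a_m}\leqslant\frac{32\Lambda K^{1/2}}S,\quad \frac1{a_mm}\leqslant\frac{32\Lambda}S,\quad
\frac1{a_m^2m}\leqslant\frac{(32\Lambda)^2}{S^2},\quad \frac1{a_{m_*}m_*}\leqslant\frac{32\Lambda}{SK^{1/2}}.$$

These show that $\max_m\eta_m\to0$. They also bound both $\eta_m^2/a_m$ and $\eta_{m_*}^2/a_m$ by $C(\log S)\Lambda^2(K+H)/S^2$, which proves (A·3).

Given the $Z_i$, an entry of $\hat G_{mh}$ is a sum of independent terms. Each term, and the sum of their variances, is bounded by $CH/(a_mm)$. The conditional mean is an average of $a_m$ independent variables bounded by $M^3$. Apply Bernstein's inequality conditionally, Hoeffding's inequality to the conditional mean, and a union bound over entries and bins. $\square$

Call a fold of a stratum *regular* if the last event in Lemma A1 holds. In Lemmas A2 and A4 we condition on the first fold of stratum $m_*$ and suppose it regular, so that $\|\tilde G_h^{-1}\|\leqslant2M^2$. Let $\psi_{ij}^0$ be $\psi_{ij}$ with $Y_{ij}$ replaced by $\varepsilon_{ij}$.

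**Lemma A2.** *Let $\Sigma=E(\psi_{i1}\psi_{i2}^{\rm T})$ and $\Sigma_0=E(\psi_{i1}^0\psi_{i2}^{0{\rm T}})$. For a constant $C_0\geqslant1$ depending only on $k$ and $M$,*

$$E(\psi_{i1}^0\psi_{i1}^{0{\rm T}})\preceq CI,\qquad0\preceq\Sigma_0\preceq\Sigma,\qquad{\rm tr}\,\Sigma\leqslant C_0,$$

*and $E\|\hat\Sigma-\Sigma\|_F\leqslant C\min(1,KN_2^{-1/2})$.*

*Proof.* Times are independent of $Z_i$, so (A·1) gives

$$E\{(u^{\rm T}P_{h(ij)}\tilde G_{h(ij)}^{-1}X_{ij})^2\mid Z_i\}\leqslant C|u|^2.\tag{A·4}$$

Together with $E(\varepsilon_{ij}^2\mid\mathcal X)\leqslant M^{1/2}$, this proves the first assertion.

Measurements are independent and identically distributed given $Z_i$. Hence the expected outer product of any vector function at two different measurements is nonnegative definite. Apply this to $\psi^0$ and to $\psi-\psi^0$. The mixed products have mean zero by Assumption 3, so $0\preceq\Sigma_0\preceq\Sigma$.

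Put $\mu_i=E(\psi_{ij}\mid Z_i)$ and $y_i=E(Y_{ij}^2\mid Z_i)$, so that $E(y_i^2)\leqslant C$. By (A·4) and the Cauchy–Schwarz inequality, $|\mu_i|^2\leqslant Cy_i$. This bounds ${\rm tr}\,\Sigma=E|\mu_i|^2$.

Let $d_{ij}=\psi_{ij}-\mu_i$. By (A·1), $E(|d_{ij}|^2\mid Z_i)\leqslant CKy_i$. For a subject in stratum $m$,

$$\sum_{j\neq j'}\psi_{ij}\psi_{ij'}^{\rm T}=m(m-1)\mu_i\mu_i^{\rm T}+(m-1)\sum_j(d_{ij}\mu_i^{\rm T}+\mu_id_{ij}^{\rm T})+\sum_{j\neq j'}d_{ij}d_{ij'}^{\rm T}.$$

The $d_{ij}$ are conditionally independent and centred. The expected squared Frobenius norm of this sum is thus at most

$$C\{m^2(m-1)^2+m(m-1)^2K+m(m-1)K^2\}\leqslant Cm(m-1)K^2,$$

because $m\leqslant K$. If $N_2>0$, then $\tilde\Sigma$ is unbiased, and independence of subjects gives $E\|\tilde\Sigma-\Sigma\|_F^2\leqslant CK^2/N_2$. Projection on to a closed convex set containing $\Sigma$ cannot increase the error. In all cases $\|\hat\Sigma-\Sigma\|_F\leqslant2C_0$. $\square$

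**Lemma A3.** *For any nonnegative definite $\hat\Sigma$ of trace at most $C_0$, and any symmetric $\Delta$,*

$$\sum_ma_m^{-1}W_m(\hat\Sigma+I/m)W_m=v(\hat\Sigma),\qquad\|v(\hat\Sigma)\|_F\leqslant CC_0/S,$$

$$\Big\|\sum_ma_m^{-1}W_m\Delta W_m\Big\|_F\leqslant\frac{N_1+N_2}{N_1^2}\|\Delta\|_F.$$

*Proof.* The identity holds eigenvalue by eigenvalue. Next, $1/v(\lambda)\geqslant\frac12\sum_ma_m\min(m,1/\lambda)$. Use (A·2) with $D=\min(K,\lfloor1/\lambda\rfloor)$ if $\lambda\leqslant1$, and with $D=1$ otherwise, to obtain

$$v(\lambda)^2\leqslant C(K^{-1}+\lambda+\lambda^2)/S^2.$$

There are at most $CK$ eigenvalues and their sum is at most $C_0$. Summing proves the second assertion.

In an eigenbasis of $\hat\Sigma$, the last sum multiplies entry $(s,s')$ of $\Delta$ by $\sum_mw_m(\lambda_s)w_m(\lambda_{s'})/a_m$. By the Cauchy–Schwarz inequality this is at most $\sup_\lambda F(\lambda)$, where

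$$F(\lambda)=\frac{\sum_ma_mx_m^2}{(\sum_ma_mx_m)^2},\qquad x_m=\frac1{\lambda+1/m}.$$

Since $dx_m/d\lambda=-x_m^2$, the same inequality gives

$$\frac12\frac{d\log F}{d\lambda}=\frac{\sum a_mx_m^2}{\sum a_mx_m}-\frac{\sum a_mx_m^3}{\sum a_mx_m^2}\leqslant0.$$

Thus the supremum is $F(0)=(N_1+N_2)/N_1^2$. $\square$

**Lemma A4.** *Let $\tau=S^{-1}+K^{3/4}S^{-3/2}$. For all $x>0$,*

$${\rm pr}\big\{\big|T-|\Pi\theta|^2\big|>x(\tau^{1/2}|\Pi\theta|+\tau)\big\}\leqslant C/x+C(\log S)/S.\tag{A·5}$$

*If $\Sigma_0$ is used in place of $\hat\Sigma$, this holds with $\tau=1/S$. Both bounds also hold unconditionally.*

*Proof.* Consider the third or fourth fold of stratum $m$. If it is regular, then for $t\in\mathcal T_h$

$$|E\{\tilde\beta_m(t)\mid\mathcal X\}-\beta(t)|\leqslant\|\hat G_{mh}^{-1}\|\,{\rm tr}(\hat G_{mh})\sup_{s\in\mathcal T_h}|\beta(s)-\beta(t)|\leqslant CH^{-\alpha_0}.$$

In that case put $b_m=E(\tilde\theta_m\mid\mathcal X)-\theta$ and $E_{mh}=\hat G_{mh}^{-1}-\tilde G_h^{-1}$. Otherwise set both equal to zero. On a regular fold, $\tilde\theta_m=\theta+b_m+e_m'+e_m''$, where

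$$e_m'=\frac1{a_mm}\sum_{i,j}\psi_{ij}^0,\qquad e_m''=\sum_hP_hz_h,\qquad z_h=\frac1{a_mm}\sum_{t_{ij}\in\mathcal T_h}E_{mh}X_{ij}\varepsilon_{ij}.$$

Both $e_m'$ and $e_m''$ have mean zero. By Lemma A2, ${\rm cov}(e_m')\preceq C(\Sigma_0+I/m)/a_m$.

To treat $e_m''$, put $\bar\eta=\eta_m+\eta_{m_*}$. The matrix $E_{mh}$ is a function of $\mathcal X$ with norm at most $C\bar\eta$. Conditioning on $\mathcal X$ shows that only products from the same subject contribute to $E(z_hz_{h'}^{\rm T})$. Those with $j=j'$ contribute only when $h=h'$, giving a block of norm at most $C\bar\eta^2/(a_mmH)$. Those with $j\neq j'$ give a block of norm at most $C\bar\eta^2/(a_mH^2)$ for each of the $H^2$ pairs $(h,h')$. By (A·1), the matrix $(P_1,\ldots,P_H)$ has squared norm at most $H$. Hence

$${\rm cov}(e_m'')\preceq CI/(a_mm)+B_m,\qquad\|B_m\|_F\leqslant C\bar\eta^2/a_m,$$

for a symmetric $B_m$. By (A·3), $\sum_m\|B_m\|_F\leqslant C/S$.

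Let $b=\sum_mW_mb_m$ and $e=\sum_mW_m(e_m'+e_m'')$. Then $|b|\leqslant C\Lambda H^{-\alpha_0}\leqslant S^{-1/2}$. Given the first two folds, the strata are independent, and $e$ is centred with covariance $V$ satisfying

$$V\preceq Cv(\hat\Sigma)+C\sum_ma_m^{-1}W_m(\Sigma-\hat\Sigma)W_m+2\sum_mW_mB_mW_m.$$

The Frobenius norm is monotone on nonnegative definite matrices. Since $N_2\leqslant KN_1$ and $N_1\geqslant SK^{1/2}/32$, Lemmas A2 and A3 give

$$E\|V\|_F\leqslant\frac CS+C\frac{N_1+KN_2^{1/2}}{N_1^2}\leqslant\frac CS+C\Big(\frac K{N_1}\Big)^{3/2}\leqslant C\tau.\tag{A·6}$$

If the weights are computed from $\Sigma_0$, the term in $\Sigma-\hat\Sigma$ is not needed, and $E\|V\|_F\leqslant C/S$.

Given the first two folds, the pairs $(b^{(3)},e^{(3)})$ and $(b^{(4)},e^{(4)})$ from the last two folds are independent. Except with probability $2\Lambda/S$, $T$ equals

$$T^*=(\theta+b^{(3)}+e^{(3)})^{\rm T}\Pi(\theta+b^{(4)}+e^{(4)}).$$

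Each of the two terms that contain exactly one $e$ has conditional second moment at most $(|\Pi\theta|+S^{-1/2})^2\|V\|_F$. The term $e^{(3){\rm T}}\Pi e^{(4)}$ has conditional second moment at most $\|V\|_F^2$. Therefore

$$E\big|T^*-|\Pi\theta|^2\big|\leqslant C(\tau^{1/2}|\Pi\theta|+\tau),$$

and Markov's inequality proves (A·5). Removing the conditioning on the first fold adds at most $1/S$. $\square$

*Proof of Theorem* 1(b) *and* (c). Since $J(D)\geqslant J(1)=n$, we have $n^{-1}\leqslant\rho_n^2\leqslant n^{-4\alpha/(4\alpha+1)}$, so $S$ is large when $n$ is. For $D\leqslant K$ we have $D^{-2\alpha}>1/S$, and (1·3) then forces $J(D)\geqslant SD^{1/2}$. Also $K\leqslant S^{1/(2\alpha)}\leqslant S^{1-\delta}$. Thus (2·1) holds.

If $\alpha\geqslant3/4$, then $K\leqslant S^{2/3}$ and $\tau\leqslant2/S$. In case (c), $\Sigma_0$ can be computed from the known law and the first fold, and $\tau=1/S$.

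Under the null $\Pi\theta=0$, so (A·5) makes the rejection probability at most $\eta/2$ for large $C_1$ and $n$. In general, Taylor approximation gives

$$|\Pi\theta|^2\geqslant d(\beta)^2-CK^{-2\alpha},\tag{A·7}$$

and here $K^{-2\alpha}\leqslant2^{2\alpha}/S$. If $Sd(\beta)^2$ exceeds a large constant, (A·5) shows that $T\geqslant|\Pi\theta|^2/2>C_1/S$ with probability at least $1-\eta/2$. $\square$

*Proof of Theorem* 2. Let $\ell=\lceil16\log\log n\rceil$. Sort the subjects by $n_i$ and deal them in rotation into $\ell$ groups. The groups' values of $J(D)$ differ by at most $D$, so each is at least $J(D)/\ell-D$.

Put $S_K=(2\ell)^{-1}\min_{D\leqslant K}J(D)D^{-1/2}$, and consider the powers of two satisfying $K\leqslant S_K^{2/3}$. For these, $K\leqslant n^{2/3}$ and $S_K\geqslant n^{2/3}/(2\ell)$. Since $1-\delta>2/3$, every group satisfies (2·1) with $S=S_K$, and $\tau\leqslant2/S_K$.

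Reject if, for some such $K$, the test (2·3) rejects in more than half of the groups. Choose $C_1$ so that each individual test has null rejection probability at most $1/4$ for large $n$. By Hoeffding's inequality, the overall null rejection probability is at most $C(\log n)e^{-\ell/8}\to0$.

For a given $\alpha$, take the largest power of two with $K^{2\alpha}\leqslant\rho_n^{-2}/(2\ell)$. As in the preceding proof, $S_K\geqslant\rho_n^{-2}/(2\ell)$, so this $K$ is among those considered. Moreover $K^{-2\alpha}\leqslant C\ell\rho_n^2$. If $d(\beta)^2$ exceeds a large multiple of $\ell\rho_n^2$, then (A·5) and (A·7) show that each group rejects with probability at least $3/4$. The power is then at least $1-e^{-\ell/8}$. $\square$

The three lower bounds share some notation. Fix $l\in\mathcal L$ and set all the other curves to zero. In a Gaussian reference model, multiplying a subject's responses by its $l$th covariate leaves the error law unchanged. Given $\mathcal X$, we may therefore suppose that $Y_{ij}=\beta_l(t_{ij})+\varepsilon_{ij}$.

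Let $\phi$ be a nonzero smooth function supported in $(0,1)$, with $|\phi|\leqslant1$ and $\int\phi=0$. Divide $[0,1]$ into $D$ equal cells and put $\phi_d(t)=\phi(Dt-d+1)$. The function $\beta_l=\sum_dc_d\phi_d$ belongs to $\mathcal H(\alpha)$ if $\max|c_d|$ is at most a small constant times $D^{-\alpha}$, and

$$d(\beta)^2=\|\phi\|_{L_2}^2D^{-1}\sum_dc_d^2.$$

Let $\nu_d$ be the number of subjects who visit cell $d$. It is a sum of independent indicators, with $E(\nu_d)\leqslant J(D)/D$.

*Proof of Theorem* 1(a). We use the standard random-sign argument (Ingster & Suslina, 2003). Let $D$ attain the maximum in (1·3). Since $D^{-2\alpha}\geqslant1/n$, we have $D\leqslant n\leqslant J(D)$. Take $\varepsilon_i(t)=\sum_dg_{id}\phi_d(t)$, with independent standard normal $g_{id}$. Compare $\beta_l=0$ with $\beta_l=\rho\sum_ds_d\phi_d$, where $\rho=c'\rho_n$ and the $s_d$ are independent random signs.

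Given the times, the data are functions of the variables $g_{id}$ under the null, or $\rho s_d+g_{id}$ under the alternative, for visited cells. The chi-squared divergence of the mixture from the null for these variables is

$$\prod_d\cosh(\rho^2\nu_d)-1\leqslant e^x-1,\qquad x=\tfrac12\rho^4\sum_d\nu_d^2.$$

The conditional total variation distance is thus at most $x^{1/2}$. Now

$$E\sum_d\nu_d^2\leqslant J(D)^2/D+J(D)\leqslant2J(D)^2/D\leqslant2\rho_n^{-4}.$$

The unconditional distance is therefore at most $c'^2$. Taking $c'$ small completes the proof. $\square$

*Proof of Theorem* 3. Let $D$ attain the maximum defining $\rho_{Q,n}$. Write $J_Q=J_Q(D)$ and $\rho=c'\rho_{Q,n}$, with $c'<1$, so that $\rho^2J_Q^{1/2}\leqslant c'^2$. Again $D\leqslant n$, and so $J_Q\geqslant n^2/D\geqslant D$. Termwise comparison gives $\{J(D)/D\}^2\leqslant J_Q$. For $\nu=\max_d\nu_d$, the bound $E(e^{\nu_d})\leqslant\exp\{(e-1)E\nu_d\}$ then yields

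$$E(\nu)\leqslant\log D+(e-1)J(D)/D\leqslant CJ_Q^{1/2}.$$

Draw two independent sequences of random signs $s_d$ and $s_d'$, and put

$$\varepsilon_i(t)=\tfrac12\sum_d(g_{id}+\xi_is_d)\phi_d(t),\qquad\beta_l=\tfrac12\rho\sum_ds_d'\phi_d,$$

where the $g_{id}$ and $\xi_i$ are independent standard normal variables. For fixed signs this is a Gaussian reference model.

Index vectors by the visited pairs $(i,d)$. Let $y$ have entries $g_{id}+\xi_is_d$, and let $u$ have entries $s_d'$. Let $u_i$ have entries $s_d$ in the positions of subject $i$ and zeros elsewhere. Given the design and $s$, the covariance of $y$ is $V=I+\sum_iu_iu_i^{\rm T}$.

The statistic is $Q(y)$ under the null and $Q(y+\rho u)$ under the alternative, where $Q(y)=y^{\rm T}Ay$ for a new symmetric matrix $A$. This matrix lies in a design-determined space of dimension at most two, and it may depend on $s$ but not on $s'$. If $A=0$ the two decisions agree. Otherwise $Q(y)$ has conditional variance $2\sigma^2$, where

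$$\sigma^2={\rm tr}(AVAV)\geqslant\|A\|_F^2+\sum_{i,i'}(u_i^{\rm T}Au_{i'})^2.\tag{A·8}$$

Put $\mu_{ii'}=\sum_dA_{(i,d),(i',d)}$, summing over cells visited by both subjects, and $\mu=\sum_{i,i'}\mu_{ii'}$. Then

$$Q(y+\rho u)-Q(y)=2\rho u^{\rm T}Ay+\rho^2(u^{\rm T}Au-\mu)+\rho^2\mu.\tag{A·9}$$

Given the design and $s$, we have $E(uu^{\rm T})\preceq\nu I$, so the first term has second moment at most $4\rho^2\nu\sigma^2$. Grouping the entries of $A$ by pairs of cells shows that the second has second moment at most $2\rho^4\nu^2\|A\|_F^2$.

To bound $\mu$, first consider the pairs with $n_in_{i'}<D$. The expected number of entries of $A$ in their contribution is at most

$$\sum_{n_in_{i'}<D}\frac{n_in_{i'}}D+\sum_{n_i^2<D}n_i\leqslant J_Q+(DJ_Q)^{1/2}\leqslant2J_Q.$$

By the Cauchy–Schwarz inequality, they contribute $O_p(1)J_Q^{1/2}\|A\|_F$. Here and below, $O_p(1)$ is uniform over designs and tests.

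There are at most $J_Q$ other pairs, and they contribute at most $(J_Q\sum\mu_{ii'}^2)^{1/2}$. For a matrix $A$ not depending on $s$,

$$E_s\sum_{i,i'}(u_i^{\rm T}Au_{i'}-\mu_{ii'})^2\leqslant2\|A\|_F^2.$$

The differences in this sum are linear in $A$. Applying the bound to an orthonormal basis of the design-determined space shows that the sum is $O_p(1)\|A\|_F^2$ simultaneously throughout that space. With (A·8), this gives $\sum\mu_{ii'}^2=O_p(1)\sigma^2$.

Hence (A·9) equals $c'O_p(1)\sigma$. By Carbery & Wright (2001), a nonconstant polynomial $Q$ of degree two in a Gaussian vector satisfies

$$\sup_x{\rm pr}\{|Q-x|\leqslant t({\rm var}\,Q)^{1/2}\}\leqslant Ct^{1/2}\quad(t>0).$$

The two decisions differ only if (A·9) exceeds $c'^{1/2}\sigma$ in absolute value, or $Q(y)$ lies within $c'^{1/2}\sigma$ of an endpoint of the interval. For small $c'$ this has probability at most $\eta$, averaged over the signs. Some fixed choice of signs therefore has the stated property. $\square$

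*Proof of Theorem* 4. Let $K\to\infty$ and $S=K^{2\alpha}$. For a small $\kappa>0$ put

$$a=\lceil S^{2/3-\kappa}\rceil,\qquad b=\lceil S^{4/3+\kappa}\rceil,\qquad m=\lceil S^{1/3+\kappa}K^{1/2}\rceil.$$

Take $a$ dense subjects with $m$ measurements each, and $b$ sparse subjects with one. Since $ab\geqslant S^2$ and $am\geqslant SK^{1/2}$, we have $J(D')\geqslant SD'^{1/2}$ for all $D'\leqslant K$. Hence $\rho_n^2\leqslant1/S$.

Use $D=\lfloor K^{1-\kappa}\rfloor$ cells, and put $\rho=c'D^{-\alpha}/\log D$ and $\lambda=2\rho^2b/D$. Because $\alpha<3/4$, $\omega=S^{1/3}K^{-1/2}$ is a negative power of $K$. Each of $m/D$, $D^{1/2}\lambda$ and $\lambda ma^{-1/2}$ is at most $C\omega K^{C\kappa}$, and $a^3\rho^4\leqslant CS^{-\kappa}$. We can therefore fix $\kappa$ so that

$$a^3\rho^4\to0,\qquad m/D\to0,\qquad D\lambda^2\to0,\qquad\lambda ma^{-1/2}\to0.\tag{A·10}$$

*The priors.* Draw $U_1,\ldots,U_D$ independently and uniformly from the unit sphere of $R^a$, and put $U(t)=\sum_d\phi_d(t)U_d$. Under both hypotheses let

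$$\varepsilon_{ij}=\tfrac12\{U(t_{ij})^{\rm T}\xi_i+g_{ij}\},$$

with independent $\xi_i\sim N(0,I_a)$ and $g_{ij}\sim N(0,1)$. For fixed $U$ this is a Gaussian reference model. Under the null let $\beta_l=0$. Under the alternative let $\beta_l(t)=\rho U(t)^{\rm T}z/2$, with an independent $z\sim N(0,I_a)$.

For $|z|\leqslant2a^{1/2}$, the variables $U_d^{\rm T}z$ are independent and uniformly sub-Gaussian, with variance $|z|^2/a$ (Vershynin, 2018, Theorem 3.4.6). With probability tending to one, their maximum absolute value is at most $\log D$ and their mean square is at least $1/2$. On that event, for small $c'$, Assumption 4 holds and $d(\beta)\geqslant c\rho$. Since $n$ is of the order of a power of $K$, eventually $c\rho\geqslant n^{\kappa_0}\rho_n$ for some $\kappa_0>0$. It remains to show that the two mixtures merge in total variation.

*The dense subjects.* For each dense subject reveal $x_i$, equal to $\xi_i$ under the null and to $\xi_i+\rho z$ under the alternative. The two laws of $x=(x_1,\ldots,x_a)$ differ only in that $a^{-1/2}\sum x_i$ has covariance $I_a$ or $(1+a\rho^2)I_a$. Their Kullback–Leibler divergence is at most $a^3\rho^4/4\to0$. It therefore suffices to compare the conditional laws given the times and $x$, on a set whose null probability tends to one.

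Let $F_d$ be the orthogonal projection on to the span of the $x_i$ of the dense subjects who visit cell $d$. Reveal also the vectors $F_dU_d$. Their conditional law is the same under both hypotheses. The dense responses are the same function of the revealed variables and independent noise under both, so they can be ignored.

An $a\times q$ standard Gaussian matrix, $q\leqslant a$, has all its singular values within $q^{1/2}+t$ of $a^{1/2}$ except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Both $a$ and $b/D$ grow as positive powers of $K$, and $m/D\to0$. Together with Chernoff's bound, these facts show that the following hold with null probability tending to one:

(i) each cell has at most $2b/D$ sparse subjects and at most $a/16$ dense subjects;

(ii) $\sum_ix_ix_i^{\rm T}\preceq9aI$;

(iii) for every $d$, $F_d\preceq(4/a)\sum x_ix_i^{\rm T}$, the sum being over dense subjects who visit cell $d$.

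Fix such times and $x$. A dense subject visits at most $m$ cells, so $\sum_dF_d\preceq36mI$. Under the alternative, $z$ is conditionally $N(\mu,\sigma^2I)$ and independent of $U$, where

$$\sigma^2=(1+a\rho^2)^{-1},\qquad\mu=\sigma^2\rho\sum_ix_i.$$

By (ii) and (A·10), $|\mu|^2\leqslant9\rho^2a^2\leqslant a^{1/2}$ for large $K$. Restricting this law to $|z|\leqslant2a^{1/2}$ changes it by $o(1)$ in total variation.

*The sparse subjects.* Given $U$ and $z$, the doubled sparse responses are independent and normal. One observed at time $t$ in cell $d$ has variance $1+\phi_d(t)^2$, and mean zero under the null or $\rho\phi_d(t)U_d^{\rm T}z$ under the alternative. Put

$$\lambda_d=\rho^2\sum\frac{\phi_d(t)^2}{1+\phi_d(t)^2}\leqslant\lambda,$$

summing over the sparse times in cell $d$. The likelihood ratio for these responses and the $F_dU_d$ has null second moment

$$E\exp\Big\{\sum_d\lambda_d(U_d^{\rm T}z)(U_d'^{\rm T}z')\Big\}.\tag{A·11}$$

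Here $z$ and $z'$ are independent draws from the restricted law. The pairs $(U_d,U_d')$ are independent over $d$, and $U_d'$ is a conditionally independent copy of $U_d$ given $F_dU_d$.

By symmetry, $E(U_d\mid F_dU_d)=F_dU_d$. Given $z$ and $z'$, the product $(U_d^{\rm T}z)(U_d'^{\rm T}z')$ therefore has mean $z^{\rm T}F_dz'/a$. As a product of two uniformly sub-Gaussian variables, it is uniformly sub-exponential. Since $\lambda\to0$, its moment generating function at $\lambda_d$ is at most $\exp(\lambda_dz^{\rm T}F_dz'/a+C\lambda^2)$.

Put $\Gamma=a^{-1}\sum_d\lambda_dF_d$, so that $0\preceq\Gamma\preceq(36\lambda m/a)I$. By (A·10), $a^{1/2}\|\Gamma\|\to0$. Removing the restriction on $z$ and $z'$, and evaluating the Gaussian expectation of $\exp(z^{\rm T}\Gamma z')$, we bound (A·11) by

$$\{1+o(1)\}\,e^{CD\lambda^2}\det(I-\sigma^4\Gamma^2)^{-1/2}\exp\{\mu^{\rm T}\Gamma(I-\sigma^2\Gamma)^{-1}\mu\}.$$

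Both $\|\Gamma\|_F$ and $|\mu|^2\|\Gamma\|$ are at most $a^{1/2}\|\Gamma\|$, so this tends to one, uniformly under (i)–(iii). The conditional chi-squared divergence tends to zero, and hence so does the total variation distance between the mixtures. $\square$
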